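# IMPORTANCE SAMPLING FOR EXIT PROBABILITIES OF ARBITRARY MULTIDIMENSIONAL RANDOM WALKS FROM CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Mixtures of exponentially twisted measures are efficient for Monte Carlo evaluation of exceedance probabilities when the increments have exponential moments and the boundary is regular. We show that for exit from a convex set no such conditions are needed, provided that the components may be general i.i.d. laws. Let $S_n$ be a sum of i.i.d. vectors with any distribution on $\mathbf R^d$, and let $p>0$ be the probability that $S_n$ lies outside a given convex Borel set. We prove that some finite mixture of i.i.d. laws estimates $p$ with second moment at most $(2+\log p^{-1})^{Cd}p^2$, where $C$ is an absolute constant. For exit by time $n$ from any sequence of convex Borel sets, the bound holds with an extra factor $(1+\log n)^4$. Examples show that exponential dependence on $d$ and a positive power of $\log p^{-1}$ are unavoidable, and that convexity cannot be dropped. The results assert existence and do not give an algorithm for finding the mixture.

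**1. Introduction.** Let $\xi_1,\xi_2,\dots$ be i.i.d. under $P$ with distribution $F$ on $\mathbf R^d$. Put $S_n=\xi_1+\dots+\xi_n$ and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. Direct simulation of an event $A\in\mathcal F_n$ of probability $p$ needs about $1/p$ runs. A simple remedy is to choose a distribution $G_a\ll F$ with probability $w_a$ before each run, and to draw all the increments independently from it. We call the resulting measure $Q$, with finitely many components, a *static mixture*. Its density on $\mathcal F_k$ is

$$M_k=\sum_a w_a\prod_{i=1}^k\frac{dG_a}{dF}(\xi_i).\tag{1.1}$$

Let $E$ denote expectation under $P$. If $E(\mathbf 1_A/M_n)$ is finite, then $\mathbf 1_A/M_n$ is an unbiased estimate of $p$ under $Q$, and $E(\mathbf 1_A/M_n)$ is its second moment. The ratio of the second moment to $p^2$ governs the number of runs needed. The estimate is *logarithmically efficient* if this ratio is $p^{-o(1)}$ as $p\to0$.

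For light-tailed $F$, Siegmund [21] used one exponentially twisted law, and Sadowsky and Bucklew [20] used finite mixtures of them. Glasserman and Wang [16] showed that the twist suggested by large deviations can be worse than direct simulation. Chan and Lai [8] then constructed mixtures for the probabilities

$$P\{g(S_n/n)\ge b\}\quad\text{and}\quad P\Big\{\max_{n_0\le k\le n}kg(S_k/k)\ge c\Big\},\tag{1.2}$$

with second moments $O(\sqrt n\,p^2)$ and $O(p^2)$, respectively. They assumed exponential moments, smoothness of $g$, and a nondegenerate manifold of minimum rate points. More recent work treats combinatorially many rare regions [23] or exploits the curvature of the boundary [24].

Exponential twisting is unavailable for heavy tails. Asmussen, Binswanger and Højgaard [2] described the resulting difficulties, and Bassamboo, Juneja and Zeevi [4] proved that no single i.i.d. law is efficient for level crossing within a regenerative cycle. Efficient methods have since been found for particular classes of tails. They include state-dependent samplers [6, 7], state-independent samplers for regularly varying walks on the line [19], and samplers for events caused by several jumps [9]. The method of Deo and Murthy [12] covers both light and heavy tails for random vectors of fixed dimension whose tails have suitable scaling limits. All of these results use an asymptotic description of how the rare event occurs.

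This leaves open whether the success of mixtures in [8] depends on such a description, or on the regularity conditions that produce it. We show that it does not when the walk has to leave a convex set. This case includes both probabilities in (1.2) for every quasiconvex Borel function $g$, and in particular the two examples of [16] discussed in [8]. Our bounds are nonasymptotic and uniform over $F$ and the convex sets. They cover lattice and singular laws, infinite means, and tails that are light in some directions and heavy in others. For a fixed regular light-tailed model the bounds of [8] are sharper, and their mixtures are explicit. Our mixtures depend on $F$, $n$ and the sets, and we do not bound the cost of computing them.

Section 2 states the results and derives the boundary crossing theorem from the theorem for fixed $n$. Section 3 contains the main argument. Helly's theorem shows that a small, adaptively chosen part of the sample determines an effective exit direction. Entropy inequalities then replace this part by a variable that can be drawn before the run. Section 4 removes the dependence on $n$, and Section 5 gives applications and lower bounds.

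**2. Static mixtures for exit probabilities.** Throughout, $C$ denotes an absolute constant whose value may change from line to line. For the probability $p$ being estimated, put

$$\ell=\log(1/p),\qquad\lambda=2+\ell.$$

2.1. *Tail probabilities.*

THEOREM 1. *Let $d,n\ge1$, let $F$ be any distribution on $\mathbf R^d$, and let $K$ be a convex Borel set such that $A=\{S_n\notin K\}$ has probability $p>0$. Then some static mixture satisfies*

$$E(\mathbf 1_A/M_n)\le\lambda^{Cd}p^2.\tag{2.1}$$

Thus logarithmic efficiency is attainable uniformly in $F$, $n$ and $K$ whenever $d=o(\lambda/\log\lambda)$. Example 3 shows that $d=o(\lambda)$ is necessary for this.

Let $D(\cdot\|\cdot)$ denote relative entropy. Applying Jensen's inequality to (2.1) gives the following.

COROLLARY 1. *For the mixture $Q$ in Theorem 1, $D(P(\cdot|A)\,\|\,Q)\le Cd\log\lambda$ on $\mathcal F_n$.*

By comparison, $D(P(\cdot|A)\|P)=\ell$. Corollary 1 is a Gibbs conditioning principle for the entire sample. Csiszár [11] treats convex targets, for which a single i.i.d. law appears. For nonconvex targets, dependence can account for all of $\ell$, as Balsubramani [3] shows. The finite de Finetti theorems of [5, 14] approximate only a small part of an exchangeable sample by a mixture.

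For $A\in\mathcal F_n$, let $V(A)$ be the infimum of $E(\mathbf 1_A/M_n)$ over static mixtures. Clearly $V$ is monotone. Taking $Q=P$, or averaging several mixtures, gives

$$V(A)\le P(A),\qquad V(A_1\cup\dots\cup A_N)\le N^2\max_jV(A_j).\tag{2.2}$$

2.2. *Boundary crossing probabilities.* Given convex Borel sets $K_1,K_2,\dots$, let $T=\inf\{k\ge1:S_k\notin K_k\}$. No relation among the sets is assumed.

THEOREM 2. *Let $F$ be any distribution on $\mathbf R^d$, and suppose that $p=P\{T\le n\}>0$. Then some static mixture satisfies*

$$E(\mathbf 1_{\{T\le n\}}/M_T)\le(1+\log n)^4\lambda^{Cd}p^2.\tag{2.3}$$

The following reduction is proved in the Appendix.

LEMMA 1. *It suffices to prove Theorems 1 and 2 when $d\le\ell$, the convex sets are compact and nonempty, and $F$ has finite support and gives mass less than $1/2$ to every hyperplane.*

We also use the Vapnik–Chervonenkis inequality ([13], Theorem 12.5). If $\widehat G$ is the empirical distribution of $R$ independent draws from a law $G$ on $\mathbf R^d$, then

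$$P\Big\{\sup_{\mathcal H}|\widehat G(\mathcal H)-G(\mathcal H)|>\tfrac18\Big\}\le8(R+1)^{d+1}e^{-R/2048}\le e^{-c_1R}.\tag{2.4}$$

The supremum is over closed half-spaces. The second inequality holds for $R\ge C_1d^2$, with absolute constants $c_1,C_1>0$. We write $\sigma_K(u)=\sup_{x\in K}\langle u,x\rangle$.

PROOF OF THEOREM 2. Assume Theorem 1 and the conditions of Lemma 1. Choose an integer $R$ with $C_1d^2\le R\le C(\lambda^2+\log n)$ and $ne^{-c_1R}\le p$. Working downward from $n$, partition $\{1,\dots,n\}$ into $N_0\le1+R\log n$ intervals such that $N-k\le N/R$ whenever $k$ lies in the interval with right endpoint $N$.

Fix one such interval $\mathcal I$. Let $m_b(u)$ be a median of $\langle u,S_b\rangle$, where $S_0=0$, and put

$$\widetilde A=\{\langle u,S_N\rangle>\sigma_{K_k}(u)+m_{N-k}(u)\text{ for some }k\in\mathcal I,\ u\ne0\}.$$

This is the event that $S_N$ lies outside a closed convex set.

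We first bound its probability. On $\widetilde A$, choose such a pair $(k,u)$ as a function of $S_N$. Put $b=N-k$, and divide the last $Rb$ of the $N$ increments into $R$ blocks of length $b$. Apply (2.4) to each possible $b$. Outside an event of probability at most $p$, at least a quarter of the block sums $s$ satisfy $\langle u,s\rangle\le m_b(u)$. If the last block does so, then $S_k\notin K_k$. Since the blocks are exchangeable given $S_N$, we get $p\ge(P(\widetilde A)-p)/4$. Hence $P(\widetilde A)\le5p$.

It follows that $V(\widetilde A)\le\lambda^{Cd}p^2$, by Theorem 1 if $P(\widetilde A)\ge p^2$ and by (2.2) otherwise.

On $\{T=k\}$ with $k\in\mathcal I$, we have $P(\widetilde A|\mathcal F_k)\ge1/2$. For any static mixture, $M$ is a $P$-martingale, so the Cauchy–Schwarz inequality gives

$$\tfrac14\le M_k\,E(\mathbf 1_{\widetilde A}/M_N\mid\mathcal F_k)\qquad\text{on }\{T=k\}.$$

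Therefore $E(\mathbf 1_{\{T\in\mathcal I\}}/M_T)\le4E(\mathbf 1_{\widetilde A}/M_N)$. Averaging the mixtures for the $N_0$ intervals gives a second moment at most $4N_0^2\lambda^{Cd}p^2$, which proves (2.3). $\square$

COROLLARY 2. *Suppose that $E\|\xi_1\|^{1+\delta}<\infty$ for some $0<\delta\le1$, and that for some $\varepsilon>0$ every $K_k$ contains the closed ball of radius $\varepsilon k$ about $kE\xi_1$. Let $p=P\{T<\infty\}>0$. Then, for some $n$ and some static mixture, $\mathbf 1_{\{T\le n\}}/M_T$ estimates $p$ with bias at most $p^2$ and second moment at most $C_{F,\delta,\varepsilon}\lambda^{Cd}p^2$.*

PROOF. The maximal inequality for the reverse martingale $S_k/k$ and the von Bahr–Esseen moment inequality give $P\{n<T<\infty\}\le C'n^{-\delta}$, where $C'$ depends only on $F,\delta,\varepsilon$. Apply Theorem 2 with $n=\lceil(2C'/p^2)^{1/\delta}\rceil$. $\square$

**3. Helly's theorem, entropy and a bound polynomial in $n$.** In this section we prove the following result.

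THEOREM 3. *If $F$ has finite support, $K$ is convex and $A=\{S_n\notin K\}$ has probability $p>0$, then $V(A)\le(dn\lambda)^{Cd}p^2$.*

We may assume $p<1$. Regard $A$ as a subset of $(\operatorname{supp}F)^n$, and let $\mu=P(\cdot|A)$. For $B\subset[n]=\{1,\dots,n\}$, write $x_B=(x_i)_{i\in B}$ and $s(x_B)=\sum_{i\in B}x_i$. Fix

$$q=2\cdot3^8,\quad h=4q,\quad m=dh,\quad\rho=\frac{2h-1}{h^2},\quad\beta=d\log(dn\lambda).$$

Note that $q,h,\rho$ are absolute constants and that $q\rho\le1/2$.

Let $\nu$ be any exchangeable law on $A$, and put $t=D(\nu\|\mu)$. We shall construct a static mixture $Q$ with

$$D(\nu\|Q)\le2t+C\beta.\tag{3.1}$$

The coefficient 2 is what allows a minimax argument to turn (3.1) into a second moment bound.

Let $X$ have law $\nu$. We use $\mathbf P$ and $\mathbf E$ for $X$ and the auxiliary variables below, all of which take finitely many values. Entropy and mutual information are denoted by $H$ and $I$; see [10] for their standard properties. If $\Pi$ is a law determined by $Z$, put

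$$D(Y|Z\,\|\,\Pi)=-\mathbf E\log\Pi(Y)-H(Y|Z).$$

We write $D(Y|Z)$ when $\Pi$ is a product of copies of $F$. Conditioning on a further variable $Z'$ increases this quantity by $I(Y;Z'|Z)$. We also use the chain rule, superadditivity of relative entropy with respect to a product measure, and the variational inequality

$$D(G\|G_0)\ge\int f\,dG-\log\int e^f\,dG_0.\tag{3.2}$$

3.1. *An exit direction determined by $d$ blocks.* Define

$$r_B(u,x)=P\{\langle u,s(\xi_B)\rangle\ge\langle u,s(x_B)\rangle\},\qquad L=\lceil\ell\rceil.$$

The use of a lexicographic minimum in the next lemma is familiar from generalized linear programming [1].

LEMMA 2. *Let $B_1,\dots,B_m$ partition $[n]$, with empty blocks allowed. There is a map $\tau$ on $A$ that depends only on the block sums and takes at most $N=2d\,2^m(L+1)^m$ values. Each value specifies a set $\Gamma\subset[m]$ of size $d$ and integers $c_1,\dots,c_m\in[0,L]$. With $B_*=\bigcup_{j\in\Gamma}B_j$, the following hold.*

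(a) *There is a vector $u^*$, determined by $\tau(x)$ and $x_{B_*}$, such that $r_{B_j}(u^*,x)\le de^{-c_j}$ for all $j$.*

(b) *The projection $A_\tau$ of a level set of $\tau$ onto the coordinates in $B_*$ satisfies*

$$P\{\xi_{B_*}\in A_\tau\}\le p\exp\Big(m+\sum_{j\notin\Gamma}c_j\Big).$$

PROOF. For $x\in A$, strictly separate $s(x)$ from the convex hull of the finitely many attainable sums in $K$. This gives a vector $u(x)$, depending only on $s(x)$, such that $\|u(x)\|_\infty=1$ and

$$\langle u(x),s(y)\rangle\ge\langle u(x),s(x)\rangle\quad\Longrightarrow\quad y\in A.\tag{3.3}$$

Let $\mathcal U$ be the finite set of these vectors. Let $\Phi$ be the first of the $2d$ facets of $[-1,1]^d$ that contains $u(x)$. Put

$$c_j=\min\{L,\lfloor-\log r_{B_j}(u(x),x)\rfloor\},\qquad\Phi_j=\operatorname{conv}\{u\in\mathcal U\cap\Phi:r_{B_j}(u,x)\le e^{-c_j}\}.$$

The polytopes $\Phi_j$ all contain $u(x)$. Let $u^*$ be the lexicographic minimum of their intersection.

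The points of $\Phi$ that precede $u^*$ form a convex set disjoint from $\bigcap_j\Phi_j$. By Helly's theorem in dimension $d-1$, this set is already disjoint from the intersection of at most $d-1$ of the $\Phi_j$. Hence $u^*$ is the lexicographic minimum of $\bigcap_{j\in\Gamma}\Phi_j$ for some $\Gamma$ of size $d$. This is also trivially true for $d=1$. Take the first such $\Gamma$, and put $\tau=(\Phi,\Gamma,c_1,\dots,c_m)$. Then $u^*$ is determined by $\tau$ and $x_{B_*}$.

By Carathéodory's theorem, $u^*$ is a convex combination of at most $d$ of the vectors that generate $\Phi_j$. If $\langle u^*,s(\xi_{B_j})-s(x_{B_j})\rangle\ge0$, the same inequality holds for one of these vectors. A union bound gives (a).

If $c_j=L$ for some $j\notin\Gamma$, the bound in (b) is at least 1. Otherwise, (3.3) shows that every $x$ in the level set satisfies

$$P(A\mid\xi_{B_*}=x_{B_*})\ge\prod_{j\notin\Gamma}r_{B_j}(u(x),x)\ge\prod_{j\notin\Gamma}e^{-c_j-1}.$$

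Integrating over $A_\tau$ gives (b). $\square$

The vector $u^*$ need not separate $s(x)$ from $K$. Only (a) and (b) are used below.

3.2. *Near independence given a small part of the sample.*

LEMMA 3. *There are a random variable $\Omega$, a set $J\subset[n]$ determined by $\Omega$, and laws $g_i$, $i\notin J$, determined by $(\Omega,X_J)$, such that at most $m$ of the $g_i$ are distinct and*

$$I(\Omega;X)\le C\beta,\tag{3.4}$$

$$\mathbf P(J=B\mid X)\le2^{mh}\rho^{|B|}(1-\rho)^{n-|B|}\quad\text{for all }B\subset[n],\tag{3.5}$$

$$D\Big(X_{J^c}\Big|\Omega,X_J\,\Big\|\,\prod_{i\notin J}g_i\Big)\le t+C\beta.\tag{3.6}$$

PROOF. Independently of $X$, assign each index independently and uniformly to one of $mh$ cells $B_{ja}$, $j\in[m]$, $a\in[h]$. Call this assignment $\pi$. Apply Lemma 2 to $B_j=\bigcup_aB_{ja}$, and put $\Omega=(\pi,\tau(X))$. Then $I(\Omega;X)\le\log N$, which gives (3.4).

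Let $B_j'$ be the first largest cell in $B_j$, and put $J=B_*\cup\bigcup_{j\notin\Gamma}B_j'$. This set is a union of $dh+m-d=\rho mh$ cells. For a fixed choice of that many cells, their union contains each index independently with probability $\rho$. There are at most $2^{mh}$ choices, so (3.5) holds.

Now condition on $(\Omega,X_{B_*})$, which fixes $u^*$, and take $j\notin\Gamma$. The vector $X_{B_j}$ is exchangeable because $\tau$ depends only on the block sums. Let $D_i$ be the relative entropy of $i$ of its coordinates with respect to $F^i$. By exchangeability, the increments $D_{i+1}-D_i$ are nondecreasing.

For $i\in B_j\setminus B_j'$, let $g_i$ be the law of $X_i$ conditioned also on $X_{B_j'}$. This law is the same for all such $i$. With $b=|B_j|$ and $k=|B_j'|$,

$$D_k+\mathbf E\sum_{i\in B_j\setminus B_j'}\log\frac{g_i(X_i)}{F(X_i)}=D_k+(b-k)(D_{k+1}-D_k)\ge\sum_{a=1}^hD_{|B_{ja}|}.\tag{3.7}$$

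Here the expectation is conditional, and the second term is absent if $b=k$.

Put $\varphi_a(x)=\min\{L,-\log r_{B_{ja}}(u^*,x)\}$. Independence under $P$ gives $\prod_ar_{B_{ja}}\le r_{B_j}$. Since $c_j\le L$, Lemma 2(a) yields $\sum_a\varphi_a(X)\ge c_j-\log d$. Also $P\{\varphi_a(\xi)\ge z\}\le e^{-z}$, so $Ee^{\varphi_a(\xi)}\le1+L$. Applying (3.2) to each cell gives

$$\sum_{a=1}^hD_{|B_{ja}|}\ge c_j-\log d-h\log(1+L).\tag{3.8}$$

Remove the conditioning. By the chain rule, the left side of (3.6) equals

$$D(X|\Omega)-D(X_{B_*}|\Omega)-\Big[D(X_{J\setminus B_*}|\Omega,X_{B_*})+\mathbf E\sum_{i\notin J}\log\frac{g_i(X_i)}{F(X_i)}\Big].$$

We have $D(X|\Omega)\le\ell+t+\log N$. Lemma 2(b) gives $D(X_{B_*}|\Omega)\ge\ell-m-\mathbf E\sum_{j\notin\Gamma}c_j$. By superadditivity, (3.7) and (3.8), the bracket is at least

$$\mathbf E\sum_{j\notin\Gamma}c_j-m\log d-mh\log(1+L).$$

The terms $\ell$ and $\mathbf E\sum c_j$ cancel, leaving (3.6). $\square$

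3.3. *Coupling with an independent partition.* The set $J$ depends on $X$. We next fit all but a few of its elements inside a set that does not. The coupling is sequential, in the manner of Marton [18]. Let $W=(W_1,\dots,W_q)$ be obtained by assigning each index independently and uniformly to one of $q$ groups, independently of $X$.

LEMMA 4. *The variable $\Omega$ can be generated from $(X,W)$ and independent randomization, preserving the law of $(X,\Omega)$, so that*

$$\mathbf E|J\setminus W_1|\le Cd,\qquad I(\Omega;X|W)\le C\beta.$$

PROOF. Let $e_i=\mathbf 1_{\{i\in J\}}$ and $\alpha_i=\mathbf P(e_i=1\mid X,e_1,\dots,e_{i-1})$. By (3.5), the chain rule and Pinsker's inequality,

$$\sum_i\mathbf E(\alpha_i-\rho)^2\le mh.$$

Generate the $e_i$ in order, with success probability $\min(q\alpha_i,1)$ if $i\in W_1$ and $(q\alpha_i-1)^+/(q-1)$ otherwise. The group of $i$ is independent of $(X,e_1,\dots,e_{i-1})$, and averaging over it gives $\alpha_i$. Thus $(X,J)$ has the required law. Since $1/q\ge2\rho$,

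$$\mathbf E|J\setminus W_1|=\sum_i\mathbf E(\alpha_i-1/q)^+\le\rho^{-1}\sum_i\mathbf E(\alpha_i-\rho)^2\le mh/\rho.$$

To bound $I(J;X|W)$, compare the law of $J$ given $(X,W)$ with the product law whose success probabilities are $q\rho$ on $W_1$ and $1/(n+1)$ elsewhere. Bernoulli relative entropy satisfies

$$D(a\|q\rho)\le\frac{2(a-q\rho)^2}{q\rho},\qquad D\Big(a\,\Big\|\,\frac1{n+1}\Big)\le a\log(n+1)+\frac1n.$$

The chain rule therefore gives

$$I(J;X|W)\le2mh/\rho+(mh/\rho)\log(n+1)+1\le C\beta.$$

Finally, draw $\Omega$ from its conditional law given $(X,J)$. Then $I(\Omega;X|W,J)\le I(\Omega;X|J)\le I(\Omega;X)$, and (3.4) completes the proof. $\square$

3.4. *Construction of a static mixture.* The laws $g_i$ depend on part of the sample, whereas a static mixture must choose its law in advance. To achieve this we compute the $g_i$ from conditionally independent copies. The copying device is due to Zhang and Yeung [25], and its use with inequality (3.12) below follows [17].

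PROOF OF (3.1). Apply Lemma 4 to each $W_j$, independently given $(X,W)$. This produces $\Omega^j$, $J^j$ and $g_i^j$ for $j\in[q]$. Put

$$Z_0=(W,\Omega^1,\dots,\Omega^q),\quad\mathcal E=\bigcup_j(J^j\setminus W_j),\quad Z=(Z_0,X_{\mathcal E}),\quad Y_j=X_{W_j\setminus\mathcal E}.$$

Then $\mathbf E|\mathcal E|\le Cd$. Conditional independence gives $I(Z_0;X)\le\sum_jI(\Omega^j;X|W)\le C\beta$.

Since $J^j\subset W_j\cup\mathcal E$, for $i\ne j$ the product law

$$\Pi_i^j=\prod_{a\in W_i\setminus\mathcal E}g_a^j$$

is well defined and is determined by $(Z,Y_j)$. Set

$$\gamma=-\mathbf E\log\Pi_i^j(Y_i),\qquad\eta_k=H(Y_{k+1}\mid Z,Y_1,\dots,Y_k),\quad0\le k<q.$$

The construction is symmetric in the $q$ groups. Hence $\gamma$ does not depend on $i\ne j$, and any $k+1$ distinct groups can be used in the definition of $\eta_k$. In particular, $\gamma\ge\eta_1\ge\eta_2\ge\cdots$.

In (3.6) for $\Omega^1$, condition also on $Z_0$. This adds at most $I(Z_0;X)$. Then use the chain rule to discard the nonnegative contribution of the coordinates in $(W_1\cup\mathcal E)\setminus J^1$. We obtain

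$$\sum_{k=1}^{q-1}(\gamma-\eta_k)=D\Big(Y_2,\dots,Y_q\Big|Z,Y_1\,\Big\|\,\prod_{i=2}^q\Pi_i^1\Big)\le\Delta:=t+C\beta.\tag{3.9}$$

The summands are nonnegative and nondecreasing, so

$$0\le\gamma-\eta_k\le2\Delta/q\qquad\text{for }1\le k\le q/2=3^8.\tag{3.10}$$

We can therefore fix $k\in\{1,3,\dots,3^7\}$ such that

$$\eta_k-\eta_{3k}\le\Delta/(4q).\tag{3.11}$$

For each $i\in[q]$, choose a set $N_i\subset[q]$ of size $2k+1$ containing $[2k]\cup\{i\}$, and an index $j(i)\notin N_i$. Draw $Y_i'$ from the conditional law of $Y_{j(i)}$ given $(Z,(Y_j)_{j\in N_i})$. Make these draws independently given $(X,Z)$, and write $Y'=(Y_1',\dots,Y_q')$.

We bound the information that $Y'$ carries about $X$. Let $U_1=(Y_1,\dots,Y_k)$ and $U_2=(Y_{k+1},\dots,Y_{2k})$. The chain rule gives

$$\begin{aligned}I(Y';X|Z)&=I(Y';U_1|Z)+I(Y';X|Z,U_1)\\&\le I(U_1;U_2|Z)+I(Y';X|Z,U_2)+I(Y';X|Z,U_1).\end{aligned}\tag{3.12}$$

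For $a=1,2$, conditional independence and (3.11) give

$$I(Y';X|Z,U_a)\le\sum_iI(Y_i';X|Z,U_a)=q(\eta_k-\eta_{2k+1})\le\Delta/4.$$

By (3.10),

$$I(U_1;U_2|Z)=\sum_{a=0}^{k-1}(\eta_a-\eta_{k+a})\le\eta_0-\gamma+2k\Delta/q.$$

Since $2k/q\le1/3$, we conclude that

$$I(Y';X|Z)\le\eta_0-\gamma+\Delta.\tag{3.13}$$

Now define a product law $\Pi$ on all $n$ coordinates, determined by $(Z,Y')$. On $\mathcal E$, use the point masses at the values $X_a$. On $W_i\setminus\mathcal E$, use $\Pi_i^{j(i)}$ computed with $Y_i'$ in place of $Y_{j(i)}$. The triples $(Z,Y_i,Y_i')$ and $(Z,Y_i,Y_{j(i)})$ have the same law, so $-\mathbf E\log\Pi(X)=q\gamma$. By (3.9) and (3.13),

$$D(X|Z,Y'\,\|\,\Pi)=q\gamma-\sum_{a=0}^{q-1}\eta_a+I(Y';X|Z)\le2\Delta.\tag{3.14}$$

It remains to make the factors identical. Let $G$ be the average of the $n$ factors of $\Pi$, and let a bar denote averaging over permutations of the coordinates. At most $N'=|\mathcal E|+qm$ of the factors are distinct. A sample from $G^n$ can be generated by choosing one of the $n$ factors uniformly for each coordinate. The original multiplicities form a mode of the resulting multinomial law, so they occur with probability at least $(n+1)^{-N'}$. Thus $\overline\Pi\le(n+1)^{N'}G^n$.

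Let $\nu'$ be the conditional law of $X$ given $(Z,Y')$. Exchangeability gives $\nu=\mathbf E\overline{\nu'}$. The measure $Q=\mathbf EG^n$ is a static mixture, and joint convexity of relative entropy yields

$$D(\nu\|Q)\le\mathbf ED(\overline{\nu'}\|G^n)\le\mathbf ED(\nu'\|\Pi)+\mathbf EN'\log(n+1)\le2t+C\beta.\qquad\square$$

PROOF OF THEOREM 3. The static mixtures on $(\operatorname{supp}F)^n$ form a compact convex set, as do the exchangeable laws on $A$. The function

$$f(Q,\nu)=\sum_{x\in A}\nu(x)\log\frac{2\mu(x)}{Q(x)+P(x)}-D(\nu\|\mu)$$

is continuous, convex in $Q$ and concave in $\nu$. It is at most $D(\nu\|Q)-2D(\nu\|\mu)+\log2$. By (3.1) and the minimax theorem [22], a single $Q$ satisfies $f(Q,\nu)\le C\beta$ for every exchangeable $\nu$ on $A$.

Put $Q^*=(Q+P)/2$, and take $\nu$ proportional to $\mu^2/Q^*$. This gives $\log\sum_{x\in A}\mu(x)^2/Q^*(x)\le C\beta$. The sum is the second moment under $Q^*$ divided by $p^2$. $\square$

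**4. Removal of the dependence on $n$.** We choose coordinates in which, with high probability, only $O(\lambda^3)$ increments are large. Theorem 3 handles these. The others are handled by exponential twisting, through the following lemma, which is proved in the Appendix.

LEMMA 5. *Let $\xi_1,\dots,\xi_N$ be i.i.d. with finite support. Suppose that $Y_i=\langle v,\xi_i\rangle$ satisfies $|Y_i|\le1$, $NEY_1^2\le v_0$ and $P\{\sum Y_i\ge y\}\ge e^{-l}$. Then*

$$V\Big\{\sum Y_i\ge y\Big\}\le8(1+l+2v_0)\Big(P\Big\{\sum Y_i\ge y-20\Big\}\Big)^2.$$

4.1. *Choice of coordinates.* Assume the conditions of Lemma 1. Let $R=\lceil C_2\lambda^2\rceil$, where the absolute constant $C_2$ is large enough that $R\ge\max(C_1d^2,368d)$ and $e^{-c_1R}\le p$. For any fixed constant $C$, Theorem 3 already gives (2.1) when $n\le CdR$. We may therefore assume that $n/(dR)$ exceeds a large absolute constant. Put $b=\lfloor n/R\rfloor$ and

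$$z(u)=\max\{z:P(\langle u,S_b\rangle\ge z)\ge1/4\},\qquad w(u)=z(u)+z(-u).$$

The interval $[-z(-u),z(u)]$ contains $\langle u,S_b\rangle$ with probability greater than $1/2$. The law of $S_b$ gives mass less than $1/2$ to every hyperplane, so $w(u)>0$ for $u\ne0$. Moreover, $w$ is continuous, even and positively homogeneous. Hence $\{w=1\}$ is compact.

As in the construction of an Auerbach basis, choose $u_1,\dots,u_d$ in this set with maximal absolute determinant. By Cramer's rule, every $u$ with $w(u)=1$ has coefficients in $[-1,1]$ with respect to this basis. Using $\langle u_i,\xi\rangle$ as the coordinates of $\xi$, we may assume that

$$w=1\text{ at the coordinate vectors},\qquad w(u)\ge\|u\|_\infty.\tag{4.1}$$

Esseen's inequality [15] states that, for i.i.d. real variables $Y_i$,

$$\sup_yP\{y\le Y_1+\dots+Y_b\le y+1\}\le C\big(bE\min\{(Y_1-Y_2)^2,1\}\big)^{-1/2}.$$

For each coordinate of the increments, the left side exceeds $1/2$ by (4.1). Fix a suitable value of $Y_2$ in each coordinate and translate by it. We may then also assume that

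$$nE\min(\xi_{1i}^2,1)\le CR,\qquad i=1,\dots,d.\tag{4.2}$$

These changes preserve the form of the problem, and translation does not affect $w$.

LEMMA 6. *Under (4.1), the event*

$$A^+=\{\langle u,S_n\rangle>\sigma_K(u)-23\text{ for some }u\text{ with }\|u\|_1=1\}$$

*has probability at most $e^{Cd}p$.*

PROOF. Divide the first $Rb$ increments into $R$ blocks of length $b$. By (2.4), outside an event of probability at most $p$, for every $u$ at least $R/8$ block sums $s$ satisfy $\langle u,s\rangle\le-z(-u)$.

Choose $23d$ distinct blocks at random and replace them by independent copies. This preserves $P$. Consider a nonexceptional outcome in $A^+$, with corresponding vector $u$. With conditional probability at least $(1/16)^{23d}(1/4)^{23d}$, all the chosen blocks have $\langle u,s\rangle\le-z(-u)$ and all their replacements have $\langle u,s\rangle\ge z(u)$. Then $\langle u,S_n\rangle$ increases by at least $23d\,w(u)\ge23$, so the new sum lies outside $K$. Hence $P(A^+)\le p+64^{23d}p$. $\square$

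4.2. *Large and small increments.*

PROOF OF THEOREM 1. Call an increment large if it lies outside $[-1,1]^d$, and small otherwise. By (4.2), the expected number of large increments is at most $CdR$. In particular, an increment is small with probability at least $1/2$.

Let $\mathcal L_k$ be the event that exactly $k$ increments are large, and put $\pi_k=P(\mathcal L_k)$. Given their positions, $S_n=S'+S''$, where $S'$ and $S''$ are independent sums of $k$ i.i.d. large increments and $n-k$ i.i.d. small increments. Below, probabilities and expectations involving only $S'$ or only $S''$ refer to these conditional laws.

By (4.2) and Bernstein's inequality, there is a positive integer $r\le C\lambda^3$ such that

$$\sum_{k>r}\pi_k\le p^2,\qquad P\{\|S''-ES''\|_\infty>r\}\le p^2\quad\text{for every }k.$$

Take a $1/(2r)$-net of the $\ell^1$ unit sphere with at most $(4r+1)^d$ points. Let $k\le r$, let $v$ belong to the net, and let $z\in ES''+\mathbf Z^d$ satisfy $\|z-ES''\|_\infty\le r$. Define

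$$\begin{aligned}A'&=\{\langle u,S'+z\rangle>\sigma_K(u)-1\text{ for some }u\text{ with }\|u\|_1=1,\ \|u-v\|_1\le1/(2r)\},\\A_y''&=\{\langle v,S''-z\rangle\ge-y\}.\end{aligned}$$

Apart from an event of probability at most $2p^2$, the event $A$ is covered by the pieces $\mathcal L_k\cap A'\cap A_1''$. To see this, approximate a separating direction by $v$ and $S''$ by $z$. There are at most $\lambda^{Cd}$ pieces. By (2.2), it suffices to show that $V\le\lambda^{Cd}p^2$ for each piece of probability greater than $p^2$.

Suppose that $\mathcal L_k\cap A'\cap A_{21}''$ occurs and that $\|S''-ES''\|_\infty\le r$. For the vector $u$ in $A'$,

$$\langle u,S_n\rangle=\langle u,S'+z\rangle+\langle v,S''-z\rangle+\langle u-v,S''-z\rangle>\sigma_K(u)-23.$$

Lemma 6 therefore gives

$$\pi_kP(A')P(A_{21}'')\le P(A^+)+p^2\le e^{Cd}p.\tag{4.3}$$

For the pieces in question, both $P(A')$ and $P(A_1'')$ exceed $p^2$. The event $A'$ says that a sum of $k\le r$ i.i.d. vectors lies outside a convex set. Theorem 3 and Lemma 5 thus give mixtures for $A'$ and $A_1''$ with second moments

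$$V'\le\lambda^{Cd}P(A')^2,\qquad V''\le C\lambda^2P(A_{21}'')^2.$$

These bounds are trivial for an empty sum.

Draw components $G'$ and $G''$ independently from the two mixtures, and use $(k/n)G'+(1-k/n)G''$ for all $n$ increments. This is a static mixture. On $\mathcal L_k$, its density is $\pi_k^*/\pi_k$ times the product of the two mixture densities, where $\pi_k^*$ is the $\operatorname{Binomial}(n,k/n)$ probability of $k$. Since $k$ is a mode of this law, Markov's inequality gives $\pi_k^*\ge1/(4k+2)$. The second moment on the piece is therefore

$$\frac{\pi_k^2}{\pi_k^*}V'V''\le\lambda^{Cd}\big[\pi_kP(A')P(A_{21}'')\big]^2.$$

Now (4.3) completes the proof. $\square$

**5. Examples and lower bounds.**

EXAMPLE 1. Theorems 1 and 2 apply to any finite-dimensional vector of features of i.i.d. observations. They therefore cover the upper tails of norms of sums and of the largest eigenvalue of a sample second moment matrix. They also cover generalized likelihood ratio statistics

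$$\sup_{\theta\in\Theta}\{\langle\theta,S_k\rangle-k\psi(\theta)\}$$

for any parameter set $\Theta$, whether or not the data come from the exponential family. For self-normalized statistics, use the features $(\xi,\xi\xi^{\mathsf T})$ and the convex set

$$K=\{(s,\Sigma):2\langle u,s\rangle-\langle u,\Sigma u\rangle\le c\text{ for all }u\}.$$

In each case $d$ is the number of features, and no moments are required.

The remaining examples give lower bounds for every mixture $Q$ of i.i.d. laws, finite or not. For any $A_0\subset A$, the Cauchy–Schwarz inequality shows that an unbiased importance sampling estimate has second moment at least

$$P(A_0)^2/Q(A_0).\tag{5.1}$$

EXAMPLE 2. A positive power of $\lambda$ is needed even for $d=1$, as in Theorem 2 of [8]. Let the increments be fair Bernoulli variables, $n=4k$ and $K=(-\infty,3k)$. Let $A_0$ consist of the binary sequences with exactly $3k$ ones. Then $P(A_0)\ge2p/3$, while every i.i.d. law gives $A_0$ probability at most $C/\sqrt n$. Since $\lambda$ is of order $n$, (5.1) is at least a constant times $\sqrt\lambda\,p^2$.

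EXAMPLE 3. Exponential dependence on $d$ is also needed. Let $d=2n$, and view $\mathbf R^d$ as the direct sum of $n$ planes. For $0<\alpha\le1$, let $F$ put mass $1-\alpha$ at the origin and spread mass $\alpha/n$ uniformly on the unit circle of each plane. Take

$$K=\Big\{(x_1,\dots,x_n):\sum_j\|x_j\|_2<n\Big\}.$$

Up to a $P$-null set, $A$ is the event $A_0$ that each circle contains exactly one increment. Thus $p=\alpha^nn!/n^n$. The arithmetic–geometric mean inequality gives $Q(A_0)\le n!/n^n$. By (5.1), the second moment divided by $p^2$ is at least

$$n^n/n!\ge e^{d/2-1}(d/2)^{-1/2}.$$

Every value $p\le n!/n^n$ occurs for some $\alpha$. For $\alpha=1$, no mixture improves on direct simulation.

In this example, $S_n$ falls in any given half-space disjoint from $K$ with probability zero. Theorem 1 therefore cannot be reduced to one dimension by covering the target with countably many such half-spaces.

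EXAMPLE 4. Convexity of $K$ cannot be dropped, or replaced by convexity of the target. Let $d=1$, let $F$ be uniform on $\{(n+1)^j:1\le j\le n\}$, and let

$$A=\Big\{\Big|S_n-\sum_{j=1}^n(n+1)^j\Big|<1\Big\}.$$

By uniqueness of expansions in base $n+1$, this event requires each atom to occur exactly once. Hence $p=n!/n^n$, and the argument of Example 3 shows that every mixture has second moment at least $p$.

## APPENDIX

PROOF OF LEMMA 1. If $d>\ell$, direct simulation has second moment $p\le e^dp^2$, which suffices. So assume $d\le\ell$, and hence $p\le1/e$. We treat Theorem 2. For Theorem 1, use the same argument with only the set at time $n$.

Approximate $K_k$ from within by the convex hull of a compact subset, and then take a suitable small closed neighborhood. This gives a nonempty compact convex set $\widetilde K_k$ such that

$$P\{S_k\in K_k\triangle\widetilde K_k\}\le p^2/(2n),\qquad P\{S_k\in\partial\widetilde K_k\}=0.$$

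Let $\widetilde\xi_i=f(\xi_i)+\varepsilon\zeta_i$. Here $f$ is a Borel function with finitely many values, and the $\zeta_i$ are additional independent variables, uniform on $2d+1$ points in general position. The law of $\widetilde\xi_i$ has finite support and gives every hyperplane mass at most $d/(2d+1)$.

Let $\widetilde T$ be the exit time of the new walk from the sets $\widetilde K_k$. If $f$ is close enough to the identity in probability and $\varepsilon$ is small, then

$$P\{T\wedge(n+1)\ne\widetilde T\wedge(n+1)\}\le p^2.$$

In particular, $p/2\le P\{\widetilde T\le n\}\le2p$.

Suppose that a mixture for the new problem has component densities $f_a$ and density process $\widetilde M_k$. The functions $x\mapsto Ef_a(f(x)+\varepsilon\zeta_1)$ are densities with respect to $F$. Hence

$$M_k=\tfrac12\{1+E(\widetilde M_k\mid\xi_1,\xi_2,\dots)\}$$

has the form (1.1). Jensen's inequality gives

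$$E\frac{\mathbf 1_{\{T\le n\}}}{M_T}\le2E\frac{\mathbf 1_{\{T\le n\}}}{1+\widetilde M_T}\le2E\frac{\mathbf 1_{\{\widetilde T\le n\}}}{\widetilde M_{\widetilde T}}+2p^2.$$

Since $\lambda\ge2$, the constant factors are absorbed by increasing $C$. $\square$

PROOF OF LEMMA 5. Let $\Sigma=\sum Y_i$. Under any i.i.d. law with $|Y_i|\le1$ and $\operatorname{Var}\Sigma=s^2$,

$$P\{|\Sigma-E\Sigma|\le10\}\ge\frac1{2(1+s)}.\tag{A.1}$$

For $s\le5$ this follows from Chebyshev's inequality. For $s>5$, the corresponding normal probability is at least $4.7/s$, and the Berry–Esseen error is at most $4/s$.

If $E\Sigma\ge y-10$, the lemma follows from $V\le1$, (A.1) and $s^2\le v_0$. Otherwise, let $\psi(\theta)=\log Ee^{\theta Y_1}$. Since $P\{\Sigma\ge y\}>0$, there is $\theta>0$ with $N\psi'(\theta)=y-10$. Let $F_\theta$ be the corresponding twisted law, and put $\kappa=\theta y-N\psi(\theta)$.

Chernoff's bound gives $\kappa\le l$, and sampling from $F_\theta$ gives $V\{\Sigma\ge y\}\le e^{-2\kappa}$. Applying (A.1) under $F_\theta$ yields

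$$P\{y-20\le\Sigma\le y\}\ge\frac{e^{-\kappa}}{2(1+s)},$$

where $s^2$ is now the twisted variance of $\Sigma$. Finally, (3.2) gives

$$s^2\le NE_\theta Y_1^2\le ND(F_\theta\|F)+N\log Ee^{Y_1^2}\le\kappa+2v_0.$$

Combining these bounds with $4(1+s)^2\le8(1+s^2)$ proves the lemma. $\square$
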